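# A SHARP ESTIMATE FOR VISCOSITY APPROXIMATIONS UNDER WEAK INWARDNESS ON CLOSED SUBSETS OF SUPERREFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a nonempty closed, not necessarily convex, subset of a superreflexive Banach space $E$. Let $T:C\to E$ be nonexpansive and let $f:C\to E$ be a contraction with constant $k$. Suppose that $tf+(1-t)T$ is weakly inward for each $t\in(0,1)$, and denote its fixed point by $x_t$. We prove that if $\{x_t\}$ is bounded, then for every $\varepsilon>0$ there is a fixed point $q$ of $T$ with
$$(1-k)\limsup_{t\to0}\|x_t-q\|\le\sigma(q-f(q))+\varepsilon .$$
Here $\sigma(v)$ measures the failure of uniform differentiability of the norm in the direction $v$. The constant is optimal. In particular, a bounded path $\{x_t\}$ converges strongly if the norm is uniformly Gâteaux differentiable, or merely uniformly differentiable in the directions $p-f(p)$ with $Tp=p$. A version for continuous pseudocontractions is proved under a tangency condition.

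## 1. Introduction

Throughout, $C$ is a nonempty closed subset of a real Banach space $E$. We consider a *nonexpansive* mapping $T:C\to E$, so that $\|Tx-Ty\|\le\|x-y\|$, and a *contraction* $f:C\to E$, so that $\|f(x)-f(y)\|\le k\|x-y\|$ for some $k\in[0,1)$. We write $F(T)$ for the fixed point set of $T$ and put $T_t=tf+(1-t)T$. The *viscosity approximations* of $T$ are the solutions $x_t\in C$ of
$$x_t=tf(x_t)+(1-t)Tx_t,\qquad 0<t<1. \tag{1.1}$$

Suppose first that $C$ is convex. For self-mappings and constant $f$, strong convergence of $x_t$ as $t\to0$ is due to Browder [2] and Halpern [5] in Hilbert spaces, and to Reich [17] in uniformly smooth spaces. Xu and Yin [21] treated nonself-mappings in Hilbert spaces. General contractions $f$ were introduced by Moudafi [14] and studied in uniformly smooth spaces by Xu [20]. Our starting point is the following result.

**Theorem A** (Jung [6, Theorem 3.1]). *Assume that $E$ is uniformly convex, its norm is uniformly Gâteaux differentiable, $C$ is convex, $f(C)\subset C$, and $T$ is weakly inward with $F(T)\neq\emptyset$. Then the solutions of (1.1) converge strongly, as $t\to0$, to the point $q\in F(T)$ satisfying $\langle q-f(q),J(q-p)\rangle\le0$ for all $p\in F(T)$.*

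Morales and Jung [13] and Morales [12] allow continuous pseudocontractions. They replace uniform convexity by reflexivity together with the fixed point property for bounded closed convex sets. By the recent preprint [15], every reflexive space has that property. Convergence is therefore known for convex sets in reflexive spaces with a uniformly Gâteaux differentiable norm.

Less is known about the two remaining assumptions, convexity of $C$ and smoothness of the norm. Schu [18] obtained strongly convergent approximations for self-mappings of bounded star-shaped sets, with $f$ constant. He assumed that $E$ is reflexive and has a weakly sequentially continuous duality mapping, which excludes $L^p[0,1]$ for $p\ne2$. For nonsmooth norms, $x_t$ can diverge even in finite dimensions (see [22]).

In this paper we drop both assumptions. We keep weak inwardness of the mappings $T_t$, which makes (1.1) solvable. For every closed subset of a superreflexive space, Theorem 3.1 bounds the asymptotic distance from a bounded path $\{x_t\}$ to a suitable fixed point $q$ by the defect of smoothness in the single direction $q-f(q)$. When these defects vanish, the path converges strongly. Thus Theorem A extends to domains that need not contain any line segment, and to norms that need not be strictly convex or smooth. Example 3.1 shows that the constant in the bound is optimal. Theorem 3.2 gives the same conclusions for continuous pseudocontractions satisfying a tangency condition.

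The classical proofs find a fixed point among the minimizers of $z\mapsto\limsup\|z-x_t\|$ on $C$, and this step needs convexity. We instead show that this function can be decreased by moving inside $F(T)$ (Lemma 2.5). To do so, we compose many short motions whose parameters lie on widely separated scales. Compositions of resolvents on separated scales are used in [15] and by Barroso [1], together with convex combinations and minimal invariant sets. Those two tools are unavailable here. We use the concentration argument of Kalton and Randrianarivony [7] and a maximal filter instead. No result of [1] or [15] is needed for our theorems.

## 2. Preliminaries

The duality mapping of $E$ is
$$J(x)=\{j\in E^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\}.$$
For $v\in E$ and $\tau>0$, put
$$\sigma_\tau(v)=\sup_{\|y\|=1}\frac{\|y+\tau v\|+\|y-\tau v\|-2}{\tau},\qquad \sigma(v)=\lim_{\tau\downarrow0}\sigma_\tau(v).$$
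The limit exists because $\sigma_\tau(v)$ is nonnegative and, by convexity, nondecreasing in $\tau$. We have $\sigma(\lambda v)=|\lambda|\sigma(v)$. The norm is *uniformly differentiable in the direction $v$* if $\sigma(v)=0$. It is uniformly Gâteaux differentiable exactly when $\sigma\equiv0$.

If $\|y\|=1$ and $j,j'\in J(y)$, then $\langle v,j-j'\rangle\le\sigma(v)$. Hence, when $\sigma(v)=0$, the number $\langle v,j\rangle$ does not depend on the choice of $j\in J(y)$, for any $y\in E$.

The *inward set* of $C$ at $x\in C$ is
$$I_C(x)=\{x+\lambda(y-x):y\in C,\ \lambda\ge1\}.$$
For convex $C$, allowing all $\lambda\ge0$, as in [6], gives the same set. A mapping $U$ is *weakly inward* on $C$ if $Ux\in\overline{I_C(x)}$ for all $x\in C$. It is *tangent* to $C$ if
$$\lim_{h\downarrow0}h^{-1}\operatorname{dist}(x+h(Ux-x),C)=0\qquad(x\in C).$$
Self-mappings and tangent mappings are weakly inward. On convex sets, tangency and weak inwardness are equivalent [3].

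We shall use two known results.

**Lemma 2.1** (Ekeland [4]). *Let $\varphi$ be continuous and bounded below on a nonempty complete metric space $(Y,d)$, and let $\varepsilon>0$. Then some $y\in Y$ satisfies $\varphi(y')\ge\varphi(y)-\varepsilon d(y,y')$ for all $y'\in Y$.*

**Lemma 2.2** (Martin [10]). *Let $V:C\to E$ be continuous, with $I+V$ tangent to $C$. Suppose that, for some $\nu\ge0$,*
$$\langle Vx-Vy,j\rangle\le-\nu\|x-y\|^2\qquad(x,y\in C,\ j\in J(x-y)).$$
*Then, for each $z\in C$, the problem $z'(\tau)=Vz(\tau)$, $z(0)=z$, has a unique $C^1$ solution $S(\tau)z\in C$, $\tau\ge0$. The mappings $S(\tau)$ form a semigroup, and $S(\tau)$ is $e^{-\nu\tau}$-Lipschitz.*

Since $\|S(\tau+h)z-S(\tau)z\|\le\|S(h)z-z\|$, these solutions satisfy $\|z'(\tau)\|\le\|z'(0)\|$.

Part (a) of the next lemma is known (see [9]). The proof of (b) adapts Kobayashi's estimate for difference schemes [8]; see also [19].

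**Lemma 2.3.** *Let $C$ be a nonempty closed subset of a Banach space $X$. Let $U:X\to X$ be nonexpansive and weakly inward on $C$.*

(a) *If $U$ is a contraction, its fixed point lies in $C$.*

(b) *For $z\in C$ and every integer $N\ge1$,*
$$\operatorname{dist}(U^Nz,C)\le\sqrt N\,\|Uz-z\|.$$

*Proof.* Let $\theta\le1$ be a Lipschitz constant of $U$, and put $\omega(y)=\|Uy-y\|$. Given $y\in C$ and $\varepsilon>0$, weak inwardness provides $y'\in C$ and $h\in(0,1]$ with
$$\|y'-(1-h)y-hUy\|\le h\varepsilon. \tag{2.1}$$
Since $\omega(y')\le\theta\|y'-y\|+\|Uy-y'\|$, we obtain
$$\|y'-y\|\le h(\omega(y)+\varepsilon),\qquad \omega(y')\le(1-(1-\theta)h)\,\omega(y)+2h\varepsilon. \tag{2.2}$$

(a) Let $\theta<1$. Apply Lemma 2.1 to $\omega$ on $C$, with constant $(1-\theta)/2$. At the resulting point $y$, (2.2) gives
$$(1-\theta)\omega(y)-2\varepsilon\le\tfrac12(1-\theta)(\omega(y)+\varepsilon)$$
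for every $\varepsilon>0$. Thus $\omega(y)=0$.

(b) Fix $\varepsilon>0$ and put $v=\omega(z)+(2N+1)\varepsilon$. Let $Y$ consist of all $(y,\tau)\in C\times[0,N]$ such that
$$\omega(y)\le\omega(z)+2\varepsilon\tau,\qquad\|y-z\|\le v\tau, \tag{2.3}$$
$$\|y-U^nz\|\le v\sqrt{(n-\tau)^2+\tau}+\varepsilon\tau\qquad(n=0,1,2,\dots). \tag{2.4}$$
The set $Y$ contains $(z,0)$ and is complete in the metric $d=\max\{\|y-y'\|/v,\,|\tau-\tau'|\}$. By Lemma 2.1 there is $(y,\tau)\in Y$ such that
$$\tau'-\tau\le\tfrac12 d\big((y,\tau),(y',\tau')\big)\qquad\text{for all }(y',\tau')\in Y.$$

Suppose that $\tau\le N-1$, and choose $y',h$ as in (2.1). By (2.2), $\|y'-y\|\le hv$ and $(y',\tau+h)$ satisfies (2.3). It therefore satisfies (2.4) for $n=0$. For $n\ge1$, concavity of the square root gives
$$\begin{aligned}\|y'-U^nz\|&\le(1-h)\|y-U^nz\|+h\|y-U^{n-1}z\|+h\varepsilon\\&\le v\sqrt{(1-h)(n-\tau)^2+h(n-1-\tau)^2+\tau}+\varepsilon(\tau+h)\\&\le v\sqrt{(n-\tau-h)^2+\tau+h}+\varepsilon(\tau+h).\end{aligned}$$
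So $(y',\tau+h)$ belongs to $Y$ and is at distance $h$ from $(y,\tau)$. This contradicts the choice of $(y,\tau)$.

Hence $N-1<\tau\le N$, and so $(N-\tau)^2+\tau\le N$. By (2.4), $\operatorname{dist}(U^Nz,C)\le v\sqrt N+\varepsilon N$. Let $\varepsilon\to0$. ∎

Our assumption on the space is unchanged by equivalent renorming. We say that $(E,C)$ satisfies **condition (H)** if both of the following hold.

- Bounded subsets of $C$ are relatively weakly compact.
- There are $r>1$, $\kappa>0$ and an equivalent norm $|\cdot|\ge\|\cdot\|$ on $E$ such that
$$\lim_{\mathcal V}|x+y_\alpha|^r\le|x|^r+\kappa\lim_{\mathcal V}\|y_\alpha\|^r \tag{2.5}$$
whenever $x\in E$ and a bounded family $(y_\alpha)$ tends weakly to $0$ along an ultrafilter $\mathcal V$.

*If $E$ is superreflexive, then (H) holds for every $C$.* Indeed, $E$ is reflexive, and by Pisier's theorem [16] it has an equivalent norm satisfying
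$$|x+y|^r+|x-y|^r\le2|x|^r+\kappa\|y\|^r$$
for some $r>1$ and $\kappa>0$. Since $\lim_{\mathcal V}|x-y_\alpha|\ge|x|$, (2.5) follows. This covers all uniformly convex spaces and all uniformly smooth spaces.

Condition (H) also holds for relatively weakly compact sets in any space isomorphic to $c_0$. In $c_0$ one has $\lim_{\mathcal V}\|x+y_\alpha\|_\infty\le\max\{\|x\|_\infty,\lim_{\mathcal V}\|y_\alpha\|_\infty\}$.

For the rest of this section, fix

- a nonempty bounded closed set $K\subset C$ and constants $c,M>0$;
- a convex $1$-Lipschitz function $\psi:E\to\mathbb R$;
- an $L$-Lipschitz function $\ell:K\to\mathbb R$.

For $s,\eta>0$, a mapping $G$ from a subset of $K$ into $K$ is an *$(s,\eta)$-step* if, throughout its domain,
$$\|Gz-Gz'\|\le e^{-cs}\|z-z'\|+\eta, \tag{S1}$$
$$\|Gz-z\|\le Ms+\eta, \tag{S2}$$
$$\psi(Gz)\le\psi(z)-s\ell(z)+\tfrac12LMs^2+\eta. \tag{S3}$$
Steps are not required to be continuous.

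**Lemma 2.4.** *Let $G_i$ be an $(h,\eta_i)$-step for $1\le i\le m$, with $G_{i+1}$ mapping into the domain of $G_i$. Put $s=mh$ and $\eta=\sum\eta_i$. Then $G_1\cdots G_m$ is an $(s,(1+Ls)\eta)$-step.*

*Proof.* Properties (S1) and (S2) follow by iteration. Let $z_i$ be the point reached from $z_0=z$ after $i$ of the mappings have been applied. Then $\ell(z_i)\ge\ell(z)-L(iMh+\eta)$. Summing (S3) gives
$$\psi(z_m)\le\psi(z)-s\ell(z)+LMh^2\Big(\frac{m(m-1)}2+\frac m2\Big)+(1+Ls)\eta,$$
as required. ∎

The next lemma is our main tool. It turns motions of approximate fixed points into motions of exact fixed points.

**Lemma 2.5.** *Assume (H). Let $D_\delta$, $\delta>0$, be nonempty closed subsets of $K$ that increase with $\delta$. Suppose that for all $\delta,s,\eta>0$ there is an $(s,\eta)$-step from some $D_{\delta'}$ into $D_\delta$.*

*Then $P=\bigcap_{\delta>0}D_\delta$ is nonempty. Moreover, for all $q\in P$ and $s,\eta>0$ there is $p\in P$ with*
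$$\|p-q\|\le Ms+\eta,\qquad\psi(p)\le\psi(q)-s\ell(q)+\tfrac12LMs^2+\eta.$$

*Proof.* **Step 1: A maximal filter.** Call a proper filter $\mathcal F$ on $K$ *admissible* if

- it contains every $D_\delta$;
- each of its members contains $P$;
- for all $D\in\mathcal F$ and $s,\eta>0$, there is an $(s,\eta)$-step from some member of $\mathcal F$ into $D$.

The filter generated by the sets $D_\delta$ is admissible. So is the union of a totally ordered family of admissible filters. By Zorn's lemma there is a maximal admissible filter $\mathcal F$. Define
$$\rho(z)=\sup_{D\in\mathcal F}\operatorname{dist}(z,D),\qquad z\in E.$$
The function $\rho$ is $1$-Lipschitz and is at most $\operatorname{diam}K$ on $K$. Its zero set is exactly $P$.

**Step 2: For all $s,\varepsilon>0$ there is $W:K\to E$ such that, for $z,z'\in K$,**
$$\|Wz-Wz'\|\le e^{-cs}\|z-z'\|+\rho(z)+\rho(z'), \tag{2.6}$$
$$\|Wz-z\|\le Ms+\rho(z), \tag{2.7}$$
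$$\psi(Wz)\le\psi(z)-s\ell(z)+\tfrac12LMs^2+(1+Ls)\rho(z), \tag{2.8}$$
$$\rho(Wz)\le2e^{-cs}\rho(z)+\varepsilon. \tag{2.9}$$

Since $r>1$, we can choose an integer $m$ so large that $h=s/m$ satisfies
$$(2\kappa m)^{1/r}(2M+1)h+h\le\varepsilon. \tag{2.10}$$
Put $\eta_0=h/(m+2)$. Consider the indices $\alpha=(F_\alpha,\eta_\alpha)\in\mathcal F\times(0,\eta_0]$. Let $\mathcal V$ be an ultrafilter on this index set that contains all the sets
$$\{\alpha:F_\alpha\subset D,\ \eta_\alpha\le\eta\},\qquad D\in\mathcal F,\ \eta>0.$$
For each $\alpha$, choose $F'_\alpha\in\mathcal F$ and an $(h,\eta_\alpha)$-step $G_\alpha:F'_\alpha\to F_\alpha$. Choose also a mapping $\pi_\alpha:K\to F_\alpha$ with $\|\pi_\alpha z-z\|\le\rho(z)+\eta_\alpha$.

Call $(\alpha_1,\dots,\alpha_i)$, where $0\le i\le m+1$, a *chain* if $F_{\alpha_{n+1}}\subset F'_{\alpha_n}$ for $1\le n<i$. A chain of length at most $m$ is extended to a longer chain by $\mathcal V$-almost every index.

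Fix $z\in K$. For chains of length $m+1$, put
$$y(\alpha_1,\dots,\alpha_{m+1})=G_{\alpha_1}\cdots G_{\alpha_m}\pi_{\alpha_{m+1}}z\in F_{\alpha_1}.$$
For shorter chains, define by downward recursion
$$y(\alpha_1,\dots,\alpha_{i-1})=\text{weak-}\lim_{\alpha,\mathcal V}\,y(\alpha_1,\dots,\alpha_{i-1},\alpha).$$
These limits exist because the weak closure of $K$ is weakly compact. Let $Wz$ be the value at the empty chain.

By Lemma 2.4, the mapping $G_{\alpha_1}\cdots G_{\alpha_m}\pi_{\alpha_{m+1}}$ satisfies (2.6)–(2.8) up to a fixed multiple of $\sum_i\eta_{\alpha_i}$. Take the limits in $\alpha_{m+1},\dots,\alpha_1$ successively. Since $\eta_\alpha\to0$ along $\mathcal V$, and both $\psi$ and the norm are weakly lower semicontinuous, we obtain (2.6)–(2.8).

For (2.9) we argue as in [7]. Put
$$d_i=y(\alpha_1,\dots,\alpha_i)-y(\alpha_1,\dots,\alpha_{i-1}).$$
As a function of $\alpha_i$, the vector $d_i$ tends weakly to $0$ along $\mathcal V$. To bound it, compare two chains of length $m+1$ that differ only in their $i$-th entries, $\alpha$ and $\alpha'$.

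If $i\le m$, then $G_\alpha$ and $G_{\alpha'}$ are applied to the same point. By (S2), their values differ by at most $2Mh+2\eta_0$. By (S1), each of the $i-1$ remaining mappings adds at most $\eta_0$. The final values thus differ by at most $(2M+1)h$.

If $i=m+1$, then $\|\pi_\alpha z-\pi_{\alpha'}z\|\le2\rho(z)+2\eta_0$. By (S1), the final values differ by at most $2e^{-cs}\rho(z)+h$.

Taking limits in $\alpha_{m+1},\dots,\alpha_{i+1}$, and then in $\alpha'$, gives
$$\|d_i\|\le(2M+1)h\quad(i\le m),\qquad\|d_{m+1}\|\le2e^{-cs}\rho(z)+h.$$

Now let $D\in\mathcal F$. By (2.5) we can choose a chain of length $m+1$, one entry at a time, so that $F_{\alpha_1}\subset D$ and
$$|d_1+\dots+d_i|^r\le|d_1+\dots+d_{i-1}|^r+2\kappa(2M+1)^rh^r\qquad(1\le i\le m).$$
The point $Wz+d_1+\dots+d_{m+1}$ lies in $D$. By (2.10), $\operatorname{dist}(Wz,D)\le2e^{-cs}\rho(z)+\varepsilon$. This proves (2.9).

**Step 3: For every $\gamma>0$, the set $Z_\gamma=\{z\in K:\rho(z)<\gamma\}$ belongs to $\mathcal F$.**

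Taking $s$ large and $\varepsilon$ small in (2.9), we find $w\in E$ with $\rho(w)<\gamma/2$. Each $D\in\mathcal F$ contains a point at distance less than $\gamma/2$ from $w$, and this point lies in $Z_\gamma$. Hence the sets $D\cap Z_\gamma$, with $D\in\mathcal F$ and $\gamma>0$, generate a proper filter $\mathcal F'\supset\mathcal F$. All its members contain $P$.

Fix $D\in\mathcal F$ and $\gamma,s,\eta>0$. Choose $\varepsilon>0$ with $6\varepsilon\le\gamma$ and $(8+Ls)\varepsilon\le\eta$, and take $W$ from Step 2. For $z\in Z_\varepsilon$ we have $\rho(Wz)<3\varepsilon$. We may therefore choose $Gz\in D$ with $\|Gz-Wz\|<3\varepsilon$, and then $\rho(Gz)<6\varepsilon$. By (2.6)–(2.8), $G$ is an $(s,\eta)$-step from $Z_\varepsilon$ into $D\cap Z_\gamma$.

Thus $\mathcal F'$ is admissible. Maximality gives $\mathcal F'=\mathcal F$.

**Step 4: Conclusion.** Suppose that $w_0\in E$ and $\rho(w_0)<\gamma$. By Step 3, we can choose successively $w_i\in Z_{\gamma/2^i}$ with $\|w_i-w_{i-1}\|<\gamma/2^{i-1}$. The sequence converges to a point $p$ with $\rho(p)=0$. Hence $p\in P$ and $\|p-w_0\|\le2\gamma$. In particular, $P\ne\emptyset$.

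Given $q\in P$ and $s,\eta>0$, take $W$ from Step 2 with $\varepsilon<\eta/2$. Apply the preceding construction to $w_0=Wq$ and $\gamma=\eta/2$. Since $\rho(q)=0$, the two required inequalities follow from (2.7) and (2.8). ∎

## 3. Main results

We begin with nonexpansive mappings.

**Theorem 3.1.** *Let $C$ be a nonempty closed subset of a Banach space $E$. Assume that $E$ is superreflexive or, more generally, that (H) holds. Let $T:C\to E$ be nonexpansive and let $f:C\to E$ be a contraction with constant $k$. Suppose that $T_t=tf+(1-t)T$ is weakly inward for every $t\in(0,1)$. Then (1.1) has a unique solution $x_t\in C$ for each $t$, and the following hold.*

(a) *If $F(T)\ne\emptyset$, then $\{x_t\}$ is bounded. If $F(T)=\emptyset$, then $\|x_t\|\to\infty$ as $t\to0$.*

(b) *If $F(T)\neq\emptyset$, then for every $\varepsilon>0$ there is $q\in F(T)$ such that*
$$(1-k)\limsup_{t\to0}\|x_t-q\|\le\sigma(q-f(q))+\varepsilon. \tag{3.1}$$

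(c) *Suppose that $F(T)\ne\emptyset$ and $\sigma(p-f(p))=0$ for all $p\in F(T)$; the latter holds whenever the norm is uniformly Gâteaux differentiable. Then $x_t$ converges strongly, as $t\to0$, to the unique $q\in F(T)$ satisfying*
$$\langle q-f(q),j\rangle\le0\qquad(p\in F(T),\ j\in J(q-p)). \tag{3.2}$$

*Proof.* Embed $E$ linearly and isometrically in a space $X=\ell_\infty(\Gamma)$. Apply McShane's extension theorem [11] to each coordinate. This extends $T$ and $f$ to self-mappings of $X$ with Lipschitz constants $1$ and $k$, which we denote by the same letters. By Lemma 2.3(a), the unique fixed point $x_t$ of $T_t$ lies in $C$.

Put $A=I-T$, $B=I-f$ and $c=1-k$. Then $(1-t)Ax_t+tBx_t=0$. For $x,y\in C$ and $j\in J(x-y)$,
$$\langle Ax-Ay,j\rangle\ge0,\qquad\langle Bx-By,j\rangle\ge c\|x-y\|^2. \tag{3.3}$$

**Step 1: An inequality at fixed points.** Let $p\in F(T)$ and $j\in J(p-x_t)$. By (3.3), $\langle Ax_t,j\rangle\le0$, and hence
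$$\langle Bx_t,j\rangle\ge0,\qquad\langle Bp,j\rangle\ge c\|p-x_t\|^2. \tag{3.4}$$
In particular, $\|x_t-p\|\le\|Bp\|/c$. This is the first assertion of (a).

**Step 2: Construction of steps.** Let $\Theta\subset(0,1)$ have infimum $0$, and suppose that $\{x_t:t\in\Theta\}$ is bounded. Put
$$b=\sup_{t\in\Theta}\|Bx_t\|,\qquad\psi(z)=\limsup_{t\to0,\ t\in\Theta}\|z-x_t\|\quad(z\in X).$$
The function $\psi$ is convex and $1$-Lipschitz. Since $\|Ax_t\|\le tb/(1-t)$ for $t\in\Theta$,
$$\psi(Tz)\le\psi(z),\qquad\psi(f(z))\le k\psi(z)+b. \tag{3.5}$$
Choose $R$ larger than both $b/c$ and the diameter of $\{x_t:t\in\Theta\}$. Set
$$K=\{z\in C:\psi(z)\le R\},\qquad D_\delta=\{z\in K:\|Az\|\le\delta\}. \tag{3.6}$$
These sets are closed and bounded, and $D_\delta$ contains $x_t$ for small $t\in\Theta$. Their intersection is $P=F(T)\cap K$. Put $M=2R+b$, so that $\|Bz\|\le M$ whenever $z\in X$ and $\psi(z)\le R$.

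Fix $a\in(0,1)$ and define
$$\ell(z)=\frac{\psi(z)-\psi(T_az)}a\qquad(z\in X).$$
This function is Lipschitz with constant $L=2/a$. We verify the hypothesis of Lemma 2.5 for these data.

For $0<t\le a$ we have $T_t=(1-t/a)T+(t/a)T_a$. Convexity of $\psi$ and (3.5) give
$$\psi(T_tz)\le\psi(z)-t\ell(z),\qquad\psi(T_tz)\le(1-ct)\psi(z)+tb. \tag{3.7}$$
Given $\delta,s,\eta>0$, take a large integer $N$ and put $t=s/N\le a$. For $z\in D_{t^2}$, let $z_i=T_t^iz\in X$. Then
$$\|z_{i+1}-z_i\|\le\|z_1-z\|\le t(M+t),\qquad\psi(z_i)\le\frac bc+(1-ct)^i\Big(R-\frac bc\Big).$$
Consequently,
$$\|z_N-z\|\le s(M+t),\qquad\psi(z_N)\le\frac bc+e^{-cs}\Big(R-\frac bc\Big)<R,$$
$$(1-t)\|Az_N\|\le\|z_{N+1}-z_N\|+t\|Bz_N\|\le t(2M+t).$$
Also $\ell(z_i)\ge\ell(z)-Lit(M+t)$. Summing the first inequality in (3.7) therefore gives
$$\psi(z_N)\le\psi(z)-s\ell(z)+\tfrac12L(M+t)s^2.$$
The mapping $z\mapsto z_N$ has Lipschitz constant at most $(1-ct)^N\le e^{-cs}$.

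By Lemma 2.3(b), we can choose $Gz\in C$ with
$$\|Gz-z_N\|\le2\sqrt N\,t(M+t)=\frac{2s(M+t)}{\sqrt N}.$$
This bound tends to $0$ as $N\to\infty$, and all the estimates are uniform in $z\in D_{t^2}$. Hence, for large $N$, the mapping $G$ takes $D_{t^2}$ into $D_\delta$ and is an $(s,\eta)$-step.

**Step 3: Choice of $q$.** Lemma 2.5 shows that $P\neq\emptyset$. A set $\Theta$ as in Step 2 exists unless $\|x_t\|\to\infty$, so (a) is proved.

From now on, let $F(T)\ne\emptyset$ and take $\Theta=(0,1)$. Given $\varepsilon>0$, Lemma 2.1 yields $q\in P$ with
$$\psi(p)\ge\psi(q)-\frac\varepsilon M\|p-q\|\qquad(p\in P).$$
The objects $P$, $M$ and $q$ do not depend on $a$ or $\ell$. Apply Lemma 2.5 with $\eta=s^2$ to obtain
$$-\frac\varepsilon M(Ms+s^2)\le-s\ell(q)+\big(\tfrac12LM+1\big)s^2.$$
Dividing by $s$ and letting $s\to0$ gives $\ell(q)\le\varepsilon$. Since $T_aq=q-aBq$, this means that
$$\frac{\psi(q)-\psi(q-aBq)}a\le\varepsilon\qquad(0<a<1). \tag{3.8}$$

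**Step 4: Proof of (b).** We may assume that $d=\psi(q)/2$ is positive. Write $y_t=q-x_t$. By (3.4),
$$\|y_t+aBq\|\ge(1+ac)\|y_t\|.$$
If $\|y_t\|\ge d$, the definition and monotonicity of $\sigma_\tau$ give
$$\|y_t-aBq\|\le2\|y_t\|-\|y_t+aBq\|+a\sigma_{a/d}(Bq)\le(1-ac)\|y_t\|+a\sigma_{a/d}(Bq).$$
If $\|y_t\|<d$, then $\|y_t-aBq\|\le d+a\|Bq\|$, which is at most $(1-ac)\psi(q)$ for small $a$. Thus, for all small $a$,
$$\psi(q-aBq)\le(1-ac)\psi(q)+a\sigma_{a/d}(Bq).$$
Together with (3.8), this gives $c\psi(q)\le\sigma_{a/d}(Bq)+\varepsilon$. Letting $a\to0$ proves (3.1).

**Step 5: Proof of (c).** By (b), $\inf_{F(T)}\psi=0$. Since $\limsup_{s,t\to0}\|x_s-x_t\|\le2\psi(p)$ for every $p$, the path converges to some $q\in C$. As $Ax_t\to0$, we have $q\in F(T)$.

Let $p\in F(T)$ and $j_t\in J(x_t-p)$. By (3.4), $\langle Bx_t,j_t\rangle\le0$. Any weak* cluster point $j$ of $j_t$, as $t\to0$, lies in $J(q-p)$ and satisfies $\langle Bq,j\rangle\le0$. Since $\sigma(Bq)=0$, the same inequality holds for every $j\in J(q-p)$. This is (3.2).

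If $q'\in F(T)$ is another solution and $j\in J(q-q')$, then
$$c\|q-q'\|^2\le\langle Bq,j\rangle+\langle Bq',-j\rangle\le0.$$
Hence $q'=q$. ∎

**Remark 3.1.** (1) Suppose that $T$ is weakly inward and that $C$ contains the segment $[f(x),y]$ for all $x,y\in C$. Then every $T_t$ is weakly inward. Indeed, for $\lambda\ge1$,
$$tf(x)+(1-t)\big(x+\lambda(y-x)\big)=x+\lambda'(y'-x),$$
where $\lambda'=t+(1-t)\lambda\ge1$ and $y'=(tf(x)+(1-t)\lambda y)/\lambda'\in C$. In particular, Theorem 3.1(c) contains Theorem A.

(2) The hypotheses do not force $C$ to contain a segment. In the Euclidean plane, let $\gamma(\xi)=(\xi,\xi^2)$ and $C=\gamma([0,1])$. Define
$$T_t\gamma(\xi)=\gamma(\xi)+\tfrac1{34}(t-\xi)\gamma'(\xi),\qquad T=T_0,\quad f=T_1.$$
Each $T_t$ is tangent to $C$. Expanding the square gives
$$\|T_t\gamma(\xi)-T_t\gamma(\xi')\|^2\le\|\gamma(\xi)-\gamma(\xi')\|^2-\tfrac1{68}(\xi-\xi')^2,$$
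so each $T_t$ is a contraction. Here $x_t=\gamma(t)$.

(3) The condition in (c) does not force $E$ to be smooth. If $E=Y\oplus_2H$, with $Y$ any superreflexive space and $H$ a Hilbert space, then $\sigma$ vanishes on $H$. It is then enough that $p-f(p)\in H$ for all $p\in F(T)$.

For bounded domains we obtain a bound on the oscillation of the path. Put $\sigma_E=\sup_{\|v\|=1}\sigma(v)$.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, suppose that $C$ is bounded. Then*
$$\limsup_{s,t\to0}\|x_s-x_t\|\le\frac{2\sigma_E}{1-k}\,\sup_{x\in C}\|x-f(x)\|.$$

*Proof.* By (a), $F(T)\ne\emptyset$. Apply (b) and the triangle inequality, and let $\varepsilon\to0$. ∎

The next example shows that, for each $k$, the term $\sigma(q-f(q))$ in (3.1) cannot be multiplied by a universal constant smaller than $1$. This remains so when $E$ is uniformly convex and $C=E$.

**Example 3.1.** Fix $1<r<\infty$ and $k\in[0,1)$. Let $\Omega=\{0,e_1,e_2,\dots\}\subset\ell_r$. On $E=\ell_r\times\mathbb R$, put
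$$N_v(a,b)=\big(\|a+bv\|_r^r+|b|^r\big)^{1/r},\qquad\|\cdot\|=\sup_{v\in\Omega}N_v.$$
Each $(E,N_v)$ is isometric to $\ell_r$, and $N_v\le\|\cdot\|\le3N_v$. Hence $\|\cdot\|$ is uniformly convex.

Let $u=(0,1)$. We claim that $\sigma(u)\le2^{1/r}$. Take $y=(a,b)$ with $\|y\|=1$; by symmetry we may assume that $b\ge0$. Put
$$\phi(\xi)=|\xi|^{r-1}\operatorname{sgn}\xi,\qquad\gamma_0=0,\qquad\gamma_{e_n}=\phi(a_n+b).$$
Uniformly in $y$ and $v$,
$$N_v(y\pm\tau u)^r\le1\pm r\tau(\gamma_v+\phi(b))+o(\tau).$$
Using $\xi^{1/r}\le1+(\xi-1)/r$, we get
$$N_v(y+\tau u)+N_{v'}(y-\tau u)-2\le\tau(\gamma_v-\gamma_{v'})+o(\tau).$$
If $v=v'$, or if one of them is $0$, then $\gamma_v-\gamma_{v'}\le1$. If $v=e_n$ and $v'=e_m$ with $n\neq m$, then $|a_n+b|^r+|a_m|^r\le1$. Since $b\ge0$, Hölder's inequality gives
$$\gamma_v-\gamma_{v'}\le|a_n+b|^{r-1}+|a_m|^{r-1}\le2^{1/r}.$$
This proves the claim.

Put $\beta_n=1/(n+1)!$. Let $w(b)\in\ell_r$ have as its $n$-th coordinate the length of $(-\infty,b]\cap(\beta_{n+1},\beta_n]$. Let $\Delta$ be the diagonal operator with entries $1-\beta_n^2$. Define
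$$T(a,b)=\big(\Delta(a+w(b)),\,0\big),\qquad f(x)=kx+(1-k)u.$$
Since $w(b)-w(b')\in(b-b')\,\overline{\operatorname{conv}}\,\Omega$, the mapping $T$ is nonexpansive. Its only fixed point is $0$.

Equation (1.1) is equivalent to $x_t=\tau u+(1-\tau)Tx_t$, where $\tau=t(1-k)/(1-tk)$. The real component of $x_t$ is therefore $\tau$. When $\tau=\beta_n$, the $n$-th coordinate of its $\ell_r$ component is
$$\frac{\mu_n(\beta_n-\beta_{n+1})}{1-\mu_n},\qquad\mu_n=(1-\beta_n)(1-\beta_n^2).$$
This tends to $1$. Consequently,
$$(1-k)\limsup_{t\to0}\|x_t\|\ge1-k,\qquad\text{while}\qquad\sigma(0-f(0))\le2^{1/r}(1-k).$$
Since $r$ can be arbitrarily large, the constant in (3.1) is optimal. ∎

We next remove the Lipschitz assumptions when the mappings are tangent to $C$. In a smooth space, (3.9) below says that $T$ is pseudocontractive and $f$ is strongly pseudocontractive.

**Theorem 3.2.** *Let $C$ be a nonempty closed subset of $E$, and assume that $E$ is superreflexive or that (H) holds. Let $T,f:C\to E$ be continuous and tangent to $C$, with $f$ bounded on bounded sets. Suppose that, for some $k\in[0,1)$,*
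$$\langle Tx-Ty,j\rangle\le\|x-y\|^2,\qquad\langle f(x)-f(y),j\rangle\le k\|x-y\|^2 \tag{3.9}$$
*for all $x,y\in C$ and all $j\in J(x-y)$. Then (1.1) has a unique solution $x_t\in C$ for each $t\in(0,1)$, and assertions (a)–(c) of Theorem 3.1 hold.*

*Proof.* Define $A$, $B$ and $c$ as before, so that (3.3) holds. Fix $\lambda>0$. By Lemma 2.2, $-\lambda A$ and $-B$ generate nonexpansive semigroups $S^1$ and $S^2$ on $C$. For $x\in C$,
$$\|S^2(\tau)S^1(h)x-x\|\le\|S^1(h)x-x\|+\|S^2(\tau)x-x\|.$$
The right side tends to $0$ as $h\to0$, uniformly for $0\le\tau\le h$. Integrating the two differential equations and using continuity at $x$, we obtain
$$S^2(h)S^1(h)x=x-h(\lambda A+B)x+o(h).$$
Thus $I-(\lambda A+B)$ is tangent to $C$. By Lemma 2.2, $-(\lambda A+B)$ generates a semigroup $S_\lambda$ on $C$, with $S_\lambda(\tau)$ being $e^{-c\tau}$-Lipschitz. These commuting contractions have a unique common fixed point, which is the unique zero of $\lambda A+B$. For $\lambda=(1-t)/t$, this point is $x_t$.

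Steps 1, 4 and 5 of the previous proof apply unchanged. It remains to replace Step 2 and to recover (3.8). Take $\Theta,b,\psi,R,K,D_\delta$ as in Step 2, with $\psi$ now defined on $E$. Choose $M>0$ with $\|Bz\|\le M$ on $K$. For $a\in(0,1)$, put
$$g_a(z)=\frac{\psi(z)-\psi(z-aBz)}a.$$
This function is continuous on $K$, and $|g_a|\le M$ there.

Fix $\lambda>0$, $z\in K$ and $t\in\Theta$. Write
$$z(\tau)=S_\lambda(\tau)z,\qquad y(\tau)=z(\tau)-x_t,\qquad n(\tau)=\|y(\tau)\|.$$
The function $n$ is locally Lipschitz. For almost every $\tau$ we have $n'(\tau)=\langle z'(\tau),j\rangle$, where $j$ is a unit functional norming $y(\tau)$, or $j=0$ if $y(\tau)=0$. By (3.3), $n'\le\lambda\|Ax_t\|-\langle Bz(\tau),j\rangle$. Hence, almost everywhere,
$$n'\le\lambda\|Ax_t\|+b-cn,\qquad n'\le\lambda\|Ax_t\|+\frac{\|y(\tau)-aBz(\tau)\|-n}a. \tag{3.10}$$

Integrate the first inequality and let $t\to0$ in $\Theta$. Since $Ax_t\to0$,
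$$\psi(z(\tau))\le e^{-c\tau}\psi(z)+(1-e^{-c\tau})\frac bc\le R.$$
So $z(\tau)$ stays in $K$.

Integrate the second inequality over $[\tau,\tau+h]$, with integrating factor $e^{\tau/a}$, and let $t\to0$ in $\Theta$. Continuity of $z(\cdot)-aBz(\cdot)$ gives
$$\psi(z(\tau+h))\le e^{-h/a}\psi(z(\tau))+(1-e^{-h/a})\,\psi\big(z(\tau)-aBz(\tau)\big)+o(h).$$
The upper right derivative of $\psi(z(\cdot))$ is therefore at most $-g_a(z(\tau))$ at every $\tau$. It follows that
$$\psi(z(s))\le\psi(z)-\int_0^sg_a(z(\tau))\,d\tau. \tag{3.11}$$

For $L>0$, define
$$\ell_L(z)=\inf_{w\in K}\{g_a(w)+L\|z-w\|\}.$$
This function is $L$-Lipschitz and satisfies $\ell_L\le g_a$ on $K$. Since $g_a$ is bounded and continuous, $\ell_L\to g_a$ pointwise on $K$ as $L\to\infty$.

Given $\delta,s,\eta>0$, take $\lambda=(2M+1)/\delta$ and $\theta\in(0,1]$. If $z\in D_{\theta/\lambda}$, then $\|z'(\tau)\|\le\|z'(0)\|\le M+\theta$. Thus
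$$\|z(\tau)-z\|\le(M+\theta)\tau,\qquad\lambda\|Az(s)\|\le2M+1.$$
By (3.11),
$$\psi(z(s))\le\psi(z)-s\ell_L(z)+\tfrac12L(M+\theta)s^2.$$
For small $\theta$, the mapping $S_\lambda(s)$ is therefore an $(s,\eta)$-step from $D_{\theta/\lambda}$ into $D_\delta$, relative to $\ell=\ell_L$.

Step 3 now shows that $P\neq\emptyset$. It also gives, for each $\varepsilon>0$, a single point $q\in P$ with $\ell_L(q)\le\varepsilon$ for all $a$ and $L$. Letting $L\to\infty$ yields (3.8). ∎

**Remark 3.2.** (1) Under (H), Theorem 3.2 carries the convergence results of [12, 13] from convex sets to closed sets, for mappings satisfying its hypotheses. It also supplies the estimate (3.1) when the norm is not smooth.

(2) Suppose that $C$ is convex. Then (H) in Theorem 3.1 can be replaced by the following assumption: $E$ is reflexive, and every nonempty bounded closed convex subset of $C$ has the fixed point property for nonexpansive self-mappings. In this case (3.1) holds with $\varepsilon=0$.

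Indeed, the classical argument replaces Steps 2 and 3. The set $\overline{I_C(x)}$ is closed and convex and contains $C$. So $T$ is weakly inward, as is the contraction $y\mapsto(z+Ty)/2$ for each $z\in C$. Let $\Phi z\in C$ be the fixed point of this contraction. Then $\Phi$ is nonexpansive, $F(\Phi)=F(T)$, and $\psi(\Phi z)\le\psi(z)$ by (3.5). Hence some minimizer $q$ of $\psi$ on $C$ belongs to $F(T)$. By convexity, $\psi\ge\psi(q)$ on $\overline{I_C(q)}$, and this set contains $T_aq=q-aBq$. Thus (3.8) holds with $\varepsilon=0$.

By [15], this covers closed convex sets in every reflexive space.

(3) For nonconvex $C$, our proof uses (2.5) in an essential way. We do not know whether reflexivity alone is sufficient in that case.

## References

[1] C. S. Barroso, *Every Banach space isomorphic to $c_0$ has the weak fixed point property*, arXiv:2612.09234 (2026).

[2] F. E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal. 24 (1967), 82–90.

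[3] J. Caristi, *Fixed point theorems for mappings satisfying inwardness conditions*, Trans. Amer. Math. Soc. 215 (1976), 241–251.

[4] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. 47 (1974), 324–353.

[5] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. 73 (1967), 957–961.

[6] J. S. Jung, *Convergence of viscosity approximations to fixed points of nonexpansive nonself-mappings in Banach spaces*.

[7] N. J. Kalton and N. L. Randrianarivony, *The coarse Lipschitz geometry of $\ell_p\oplus\ell_q$*, Math. Ann. 341 (2008), 223–237.

[8] Y. Kobayashi, *Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups*, J. Math. Soc. Japan 27 (1975), 640–665.

[9] T.-C. Lim, *A fixed point theorem for weakly inward multivalued contractions*, J. Math. Anal. Appl. 247 (2000), 323–327.

[10] R. H. Martin, Jr., *Differential equations on closed subsets of a Banach space*, Trans. Amer. Math. Soc. 179 (1973), 399–414.

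[11] E. J. McShane, *Extension of range of functions*, Bull. Amer. Math. Soc. 40 (1934), 837–842.

[12] C. H. Morales, *Strong convergence of path for continuous pseudo-contractive mappings*, Proc. Amer. Math. Soc. 135 (2007), 2831–2838.

[13] C. H. Morales and J. S. Jung, *Convergence of paths for pseudo-contractive mappings in Banach spaces*, Proc. Amer. Math. Soc. 128 (2000), 3411–3419.

[14] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. 241 (2000), 46–55.

[15] OpenAI, *Fixed points of nonexpansive maps in reflexive Banach spaces*, preprint, September 24, 2026, github.com/openai/math.

[16] G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math. 20 (1975), 326–350.

[17] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl. 75 (1980), 287–292.

[18] J. Schu, *Iterative approximation of fixed points of nonexpansive mappings with starshaped domain*, Comment. Math. Univ. Carolin. 31 (1990), 277–282.

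[19] G. Vigeral, *Evolution equations in discrete and continuous time for nonexpansive operators in Banach spaces*, ESAIM Control Optim. Calc. Var. 16 (2010), 809–832.

[20] H. K. Xu, *Viscosity approximation methods for nonexpansive mappings*, J. Math. Anal. Appl. 298 (2004), 279–291.

[21] H. K. Xu and X. M. Yin, *Strong convergence theorems for nonexpansive nonself-mappings*, Nonlinear Anal. 24 (1995), 223–228.

[22] M. Zavidovique, *Fixed points of contractions approximating 1-Lipschitz maps*, arXiv:1903.05389 (2019).
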